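\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\id}{\mathrm{id}}
\newcommand{\NN}{\mathbb{N}}

\title{Every perfect hierarchy of beliefs is a type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pintér (2008) asserts that over any measurable parameter space every coherent hierarchy of $\sigma$-additive beliefs is a type. In this generality the assertion is false, for the reason found by Heifetz and Samet (1999). We replace it by three results, valid for any set of at least two players. First, over an arbitrary measurable parameter space every \emph{perfect} hierarchy is a type. A hierarchy is perfect if, at all depths, the beliefs about the other players' beliefs are perfect measures; the beliefs about the parameter are unrestricted. Second, over a countably generated space $S$ every hierarchy is a type if and only if Kolmogorov's extension theorem holds for $S\times\Delta S\times\Delta^2S\times\cdots$, where $\Delta$ forms the space of probability measures. It is not enough that the theorem hold for the countable powers of each factor. Third, the statement that every hierarchy is a type whenever all probability measures on the parameter space are perfect is equivalent to the existence of a $\sigma$-additive extension of Lebesgue measure to all subsets of $[0,1]$.
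\end{abstract}

\section{Introduction}

A player who does not know the parameters of a game has a belief about them, a belief about them together with her opponents' beliefs, and so on. Harsányi \cite{Har} proposed to encode this infinite hierarchy\footnote{Throughout the paper hierarchies are coherent and beliefs are $\sigma$-additive.} by a single object, the player's type. The proposal raises two questions. (1) Is there one type space which contains all types? (2) Is every hierarchy the hierarchy of some type?

Question (1) is settled for every measurable parameter space. Heifetz and Samet \cite{HS98} construct a universal type space, and Meier \cite{Meier} proves that it is complete.

Question (2) has positive answers under topological hypotheses. The parameter space is compact in \cite{MZ} and Polish in \cite{BD}, while \cite{Hei}, \cite{MSZ} and \cite{P05} require compact regularity of the beliefs. Without such hypotheses Heifetz and Samet \cite{HS99} give a counterexample. Pintér \cite[Theorem 14]{P08} argues that their example lies outside his definition of a hierarchy, and asserts that the universal type space contains all hierarchies over every measurable parameter space. The assertion is false for that definition as well (Example \ref{ex}). This leaves the problem of finding the hierarchies and the parameter spaces for which it is true.

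Our main result, Theorem \ref{main}, gives three answers. They hold for any set of at least two players, and none of them refers to a topology on the parameter space $S$ or on the beliefs.

The first answer keeps $S$ arbitrary. Call a hierarchy perfect if, at all depths, the beliefs about the opponents' beliefs are perfect measures. We prove that every perfect hierarchy is a type, and that the perfect hierarchies form the universal perfect type space.

The second answer admits all hierarchies. For countably generated $S$, every hierarchy is a type exactly when Kolmogorov's extension theorem holds for the product $S\times\Delta S\times\Delta^2S\times\cdots$. In particular, for such $S$ the answer does not depend on the number of players. Theorem \ref{sharp} shows that it is not enough to test the countable powers of the spaces $\Delta^nS$ one at a time. It also shows that some non-measurable sets of reals meet the criterion.

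The third answer concerns the parameter spaces on which every probability measure is perfect. This is the usual purely measurable hypothesis in Kolmogorov's theorem, so one expects it to make every hierarchy a type. We prove that it always does so if and only if Lebesgue measure has a $\sigma$-additive extension to all subsets of $[0,1]$. The expected statement is therefore false under the continuum hypothesis, and it is equiconsistent with a measurable cardinal.

\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
Parameter spaces & Hierarchies & Are they all types?\\
\hline
all standard Borel spaces & all & yes \cite{MZ,BD}\\
all measurable spaces & all & no \cite{HS99}\\
all measurable spaces & perfect & yes\\
a countably generated $S$ & all & iff Kolmogorov's theorem holds for $\prod_n\Delta^nS$\\
all perfect spaces & all & iff Lebesgue measure extends to all sets
\end{tabular}
\caption{Question (2). The last three rows are Theorem \ref{main}.}
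\end{table}

The main difficulty in the first answer is that coherence need not be a measurable condition when $S$ is not countably generated. Kolmogorov's theorem for perfect measures gives a measure on the sequences of the opponents' finite order beliefs, but it does not say that this measure lives on the coherent sequences. We therefore build an auxiliary type space out of sequences which are coherent only with respect to countably many events. Each such sequence, being a type, induces a fully coherent hierarchy, and this hierarchy has the prescribed values on the chosen events. That suffices, because each instance of $\sigma$-additivity involves only countably many events.

Section \ref{sec:type} fixes the framework, and Section \ref{sec:beliefs} defines hierarchies and states the results. Section \ref{sec:proof} proves Theorem \ref{main}. Section \ref{sec:related} compares the results with earlier work, and Section \ref{sec:concl} concludes. Appendix \ref{appA} contains the auxiliary type space, and Appendix \ref{appB} the proof of Theorem \ref{sharp}.

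\section{The type space}\label{sec:type}

\textit{Notation}: We work in ZFC. The set of players is $N$, with $\#N\ge2$. For a family $(X^j)_{j\in N}$ we write $X^{-i}=\prod_{j\ne i}X^j$, and similarly for products of maps. We put $\NN=\{0,1,\dots\}$. The Cantor set is $C$, and $\lambda$ is Lebesgue measure on $[0,1]$. A \emph{total extension} of $\lambda$ is a $\sigma$-additive extension to all subsets of $[0,1]$.

Products carry the product $\sigma$-field and subsets carry the trace $\sigma$-field. For a measurable space $X$, $\Delta X$ is the set of probability measures on $X$, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(E)$. We put $\Delta^0X=X$ and $\Delta^{n+1}X=\Delta(\Delta^nX)$. A measurable map $g$ induces the measurable map $\Delta g:\mu\mapsto g_*\mu=\mu\circ g^{-1}$.

A set $E\subseteq X$ is \emph{$\mu$-thick} if it meets every measurable set of positive measure. The inclusion $E\to X$ induces a measurable isomorphism
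\begin{equation}\label{ident}
\Delta E\cong\{\mu\in\Delta X: E\text{ is }\mu\text{-thick}\},
\end{equation}
which we treat as an identification.

We use the basic theory of standard Borel spaces \cite{Kec}. They are closed under $\Delta$, countable products and Borel subsets. Their analytic subsets are universally measurable, and Kolmogorov's extension theorem holds for them.

\begin{definition}
A measure $\mu\in\Delta X$ is \emph{perfect} if for every measurable $\psi:X\to\mathbb R$ there is a Borel set $B\subseteq\psi(X)$ with $\psi_*\mu(B)=1$. The space $X$ is \emph{perfect} if every $\mu\in\Delta X$ is perfect.
\end{definition}

By universal measurability it is enough to find an analytic set $B\subseteq\psi(X)$ such that $\psi\in B$ almost surely. We need three facts. The first is immediate from the definition. The other two go back to \cite{RN} and \cite{MRN}; see \cite[454D and 454C]{Fre}.

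\begin{itemize}
\item[(P1)] Dirac measures are perfect. Measurable images of perfect measures are perfect, and so are their restrictions to measurable sets of measure one.
\item[(P2)] Let $\rho$ be a finitely additive probability on the field generated by the finite-dimensional measurable rectangles of a product of measurable spaces. If every one-dimensional marginal of $\rho$ is a perfect probability measure, then $\rho$ extends uniquely to a probability measure on the product, and the extension is perfect. In particular, products of perfect spaces are perfect.
\item[(P3)] For a product of two spaces, such a $\rho$ extends to a probability measure as soon as both marginals are $\sigma$-additive and one of them is perfect.
\end{itemize}

\begin{definition}
A sequence $(X_n)_{n\in\NN}$ of nonempty measurable spaces has the \emph{Kolmogorov property} if every sequence $\mu_n\in\Delta(X_0\times\dots\times X_n)$, in which each $\mu_n$ is the marginal of $\mu_{n+1}$, is the sequence of marginals of a probability measure on $\prod_nX_n$.
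\end{definition}

\begin{assumption}
The parameter space $S$ is a nonempty measurable space.
\end{assumption}

For a measurable space $Y$, let $\Delta_p(S\times Y)$ be the set of those $\mu\in\Delta(S\times Y)$ whose marginal on $Y$ is perfect. Nothing is required of the marginal on $S$.

\begin{definition}
A \emph{type space} over $S$ is a family $(T^i,f^i)_{i\in N}$ of nonempty measurable spaces and measurable maps $f^i:T^i\to\Delta(S\times T^{-i})$. It is \emph{complete} if every $f^i$ is onto, and \emph{perfect} if every $f^i$ takes its values in $\Delta_p(S\times T^{-i})$.
\end{definition}

This is the product form of \cite{HS98}, with each player's knowledge of her own type left implicit. The type spaces $(\Omega,\mathcal M_i,g,f_i)$ of \cite{P08} describe the same hierarchies. In one direction take $\Omega=S\times\prod_iT^i$. In the other take $T^i=(\Omega,\mathcal M_i)$, and push $f_i(\omega)$ forward by $\omega'\mapsto(g(\omega'),(\omega')_{j\ne i})$.

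\begin{definition}
A \emph{type morphism} from $(T^i,f^i)_i$ to $(\tilde T^i,\tilde f^i)_i$ is a family of measurable maps $\varphi^i:T^i\to\tilde T^i$ such that $\tilde f^i\circ\varphi^i=\Delta(\id_S\times\varphi^{-i})\circ f^i$. A \emph{universal (perfect) type space} is a (perfect) type space to which every (perfect) type space has exactly one type morphism.
\end{definition}

\section{The beliefs space}\label{sec:beliefs}

The next definition is that of \cite[Definition 13]{P08}, with the index shifted by one.

\begin{definition}\label{def:hier}
Let $\Theta^i_0$ be a singleton and $\Theta^i_{n+1}=\Delta(S\times\Theta^{-i}_n)$. Define $q^i_n:\Theta^i_{n+1}\to\Theta^i_n$ by letting $q_0^i$ be constant and $q^i_{n+1}=\Delta(\id_S\times q_n^{-i})$. The space of player $i$'s \emph{hierarchies} is
\[
\Theta^i=\Big\{\theta\in\prod_n\Theta^i_n:\ q^i_n(\theta_{n+1})=\theta_n\text{ for all }n\Big\},
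\]
with projections $p^i_n:\Theta^i\to\Theta^i_n$. A \emph{limit} of $\theta\in\Theta^i$ is a measure $\nu\in\Delta(S\times\Theta^{-i})$ such that $(\id_S\times p_n^{-i})_*\nu=\theta_{n+1}$ for all $n$.
\end{definition}

We write $\Theta^i(S)$ or $\Theta^i(S,N)$ when the data vary. An \emph{event} of player $i$ is a measurable set $E\subseteq S\times\Theta_n^{-i}$ for some $n$, and $\theta(E)$ stands for $\theta_{n+1}(E)$. The \emph{cylinders} $(\id_S\times p_n^{-i})^{-1}(E)$ form a field which generates the $\sigma$-field of $S\times\Theta^{-i}$. Hence a hierarchy has at most one limit, and by the monotone class theorem the limit depends measurably on the hierarchy.

If $S$ is standard Borel and $N$ is countable, then coherence is a Borel condition. In that case Kolmogorov's theorem gives every hierarchy a limit.

A type space defines maps $h^i_n:T^i\to\Theta^i_n$, where $h_0^i$ is constant and
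\[
h^i_{n+1}=\Delta(\id_S\times h_n^{-i})\circ f^i .
\]
By induction $q^i_n\circ h^i_{n+1}=h^i_n$, so these maps combine to a measurable \emph{hierarchy map} $h^i:T^i\to\Theta^i$. Another induction shows that type morphisms preserve hierarchies.

\begin{definition}
A hierarchy \emph{is a (perfect) type} if it equals $h^i(t)$ for a point $t$ of some (perfect) type space. The space $S$ is a \emph{Harsányi space} if every hierarchy of every player over $S$ is a type.
\end{definition}

Thus \cite[Theorem 14]{P08} asserts that every $S$ is a Harsányi space.

\begin{definition}
Let $\Pi^i_0=\Theta^i_0$ and $\Pi^i_{n+1}=\Delta_p(S\times\Pi_n^{-i})$. By \eqref{ident}, $\Pi^i_n$ is a subspace of $\Theta^i_n$. A hierarchy $\theta\in\Theta^i$ is \emph{perfect} if $\theta_n\in\Pi^i_n$ for all $n$. The set of these hierarchies is $\Pi^i$.
\end{definition}

Perfectness is a condition on each finite order belief separately. It does not presuppose the existence of any limit.

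\begin{theorem}\label{main}
Let $N$ be any set of at least two players.
\begin{enumerate}
\item Over every $S$, every perfect hierarchy is a type. Moreover, taking limits gives measurable isomorphisms $\Pi^i\cong\Delta_p(S\times\Pi^{-i})$, and these make $(\Pi^i)_{i\in N}$ the universal perfect type space.
\item If $S$ is a Harsányi space, then $(\Delta^nS)_{n\in\NN}$ has the Kolmogorov property. If $S$ is countably generated, the converse holds too.
\item Every perfect parameter space is a Harsányi space if and only if $\lambda$ has a total extension.
\end{enumerate}
\end{theorem}

A total extension does not exist under the continuum hypothesis \cite{BK}, and its existence is equiconsistent with that of a measurable cardinal \cite{Sol}.

The next theorem rules out some simpler forms of the criterion in part 2. Subsets of $[0,1]$ carry the trace of the Borel $\sigma$-field.

\begin{theorem}\label{sharp}
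Let $N$ be any set of at least two players.
\begin{enumerate}
\item For every $k\in\NN\cup\{\infty\}$ there is a set $S\subseteq[0,1]$ which is not a Harsányi space, and for which the constant sequence $(\Delta^lS,\Delta^lS,\dots)$ has the Kolmogorov property exactly when $l<k$.
\item There are disjoint sets $B_0,B_1\subseteq[0,1]$, both thick for every atomless Borel probability measure, such that every subset of $[0,1]$ containing one of them is a Harsányi space. In particular, a Harsányi space need not be Lebesgue measurable or perfect.
\item There are two Harsányi subsets of $[0,1]$ whose product is not a Harsányi space.
\end{enumerate}
\end{theorem}

\section{The proof of Theorem \ref{main}}\label{sec:proof}

We first reduce the problem to countably many events and countably many players. Then we treat the three parts in order.

A hierarchy $\theta\in\Theta^i$ is \emph{locally a (perfect) type} if, for every countable family of events of player $i$, some (perfect) type in $\Theta^i$ agrees with $\theta$ on that family.

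The next lemma has two readings. Without the words in parentheses, put $\Xi=\Theta$ and $\Delta_\bullet=\Delta$. With them, put $\Xi=\Pi$ and $\Delta_\bullet=\Delta_p$.

\begin{lemma}\label{local}
The following are equivalent.
\begin{itemize}
\item[(a)] Every (perfect) hierarchy is a (perfect) type.
\item[(b)] Every (perfect) hierarchy is locally a (perfect) type.
\item[(c)] For every $i$, every $\theta\in\Xi^i$ has a limit $\beta^i(\theta)\in\Delta_\bullet(S\times\Xi^{-i})$.
\end{itemize}
If they hold, then each $\beta^i:\Xi^i\to\Delta_\bullet(S\times\Xi^{-i})$ is a measurable isomorphism, and $(\Xi^i,\beta^i)_i$ is the universal (perfect) type space.
\end{lemma}

\begin{proof}
In a perfect type space $h^i_n$ takes its values in $\Pi^i_n$, by induction and (P1). So, in both readings, a (perfect) type $h^i(t)$ lies in $\Xi^i$ and has the limit
\begin{equation}\label{typelimit}
(\id_S\times h^{-i})_*f^i(t)\in\Delta_\bullet(S\times\Xi^{-i}).
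\end{equation}
A type space with singleton type sets and Dirac beliefs shows that $\Xi^i\ne\emptyset$.

Clearly (a) implies (b). Assume (b), and let $\theta\in\Xi^i$. For an event $E$, let $[E]$ be the trace of its cylinder on $S\times\Xi^{-i}$. On any countable family of events, $\theta(E)$ is the measure of $[E]$ under a single measure of the form \eqref{typelimit}. Hence $[E]\mapsto\theta(E)$ is well defined and $\sigma$-additive. By Carathéodory's theorem it extends to a measure $\beta^i(\theta)$ on $S\times\Xi^{-i}$, which is a limit of $\theta$.

In the perfect reading we must also check the marginal. Let $\psi:\Pi^{-i}\to\mathbb R$ be measurable. As a function on $S\times\Pi^{-i}$, it is measurable for the $\sigma$-field generated by some countable field of sets $[E]$. So it has the same law under $\beta^i(\theta)$ as under some measure of the form \eqref{typelimit}. That law is carried by a Borel subset of $\psi(\Pi^{-i})$. This proves (c).

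Assume (c). The map $\beta^i$ is measurable. Its inverse sends $\nu$ to the hierarchy with $\theta_{n+1}=(\id_S\times p_n^{-i})_*\nu$. This hierarchy lies in $\Xi^i$, by (P1) in the perfect reading, and it depends measurably on $\nu$. So $\beta^i$ is an isomorphism and $(\Xi^i,\beta^i)_i$ is a (perfect) type space. By induction its maps $h^i_n$ are the projections $p^i_n$. Thus each $\theta\in\Xi^i$ is its own hierarchy, which gives (a).

Finally, by \eqref{typelimit} and the uniqueness of limits, the hierarchy maps of any (perfect) type space form a type morphism into $(\Xi^i,\beta^i)_i$. There is no other, because type morphisms preserve hierarchies.
\end{proof}

In particular, $S$ is a Harsányi space exactly when the hierarchies themselves form the complete universal type space.

Let $g:S\to S'$ be measurable, and let $M\subseteq N$ with $\#M\ge2$. For $i\in M$ define $G^i_n:\Theta^i_n(S,N)\to\Theta^i_n(S',M)$ by letting $G_0^i$ be constant and
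\[
G^i_{n+1}=\Delta\hat G^i_n,\qquad \hat G^i_n(s,\tau)=\big(g(s),(G^j_n(\tau^j))_{j\in M\setminus\{i\}}\big).
\]
These maps commute with the maps $q^i_n$, so they induce $G^i:\Theta^i(S,N)\to\Theta^i(S',M)$. An event is \emph{visible through $(g,M)$} if it is the preimage of an event under $\hat G^i_n$. Two hierarchies with the same image under $G^i$ agree on all such events.

\begin{lemma}\label{visible}
Any countably many events of player $i$ are visible through a single pair $(g,M)$, where $g:S\to C$ and $M\ni i$ is countable.
\end{lemma}

\begin{proof}
Given countably many such pairs $(g_k,M_k)$, put $g=(g_k)_k:S\to C^\NN\cong C$ and $M=\bigcup_kM_k$. The maps induced by $(g_k,M_k)$ factor measurably through those induced by $(g,M)$. It therefore suffices to treat one event. For the same reason, the subsets of $S\times\Theta_n^{-i}$ that are visible through some pair form a $\sigma$-field.

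We show by induction on $n$, for all players together, that this $\sigma$-field contains the generators. A set $A\times\Theta_n^{-i}$ is visible when $g$ is the indicator of $A$. The other generators are the sets $\{(s,\tau):\tau^j(E)\ge r\}$, where $j\neq i$ and $E\subseteq S\times\Theta^{-j}_{n-1}$ is an event. Such a set is visible through $(g,M\cup\{i\})$ when $E$ is visible through $(g,M)$.
\end{proof}

\begin{lemma}\label{players}
Suppose that every (perfect) hierarchy over $S$ is a (perfect) type whenever the set of players is countable. Then the same holds for every $N$.
\end{lemma}

\begin{proof}
Take a (perfect) hierarchy $\theta\in\Theta^i(S,N)$ and countably many events. By Lemma \ref{visible} the events are visible through some $(g,M)$ with $M$ countable, and hence through $(\id_S,M)$. Let $G^i$ be induced by the latter pair. By induction and (P1) it preserves perfectness. So $G^i(\theta)$ is the hierarchy of a point $t$ in a (perfect) type space for the players in $M$.

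Give every player outside $M$ a single type with a Dirac belief. This yields a (perfect) type space for $N$, in which $G^i(h^i(t))=G^i(\theta)$, by induction on the order. Thus $\theta$ is locally a (perfect) type, and Lemma \ref{local} applies.
\end{proof}

Part 1 of the theorem rests on the following lemma, which is proved in Appendix \ref{appA}.

\begin{lemma}\label{key}
If $N$ is countable, then every perfect hierarchy is locally a perfect type.
\end{lemma}

We turn to part 2. For necessity we encode the points of $\prod_{n\geq 1}\Delta^nS$ as hierarchies, one coordinate for each order.

\begin{proposition}\label{necessary}
If $S$ is a Harsányi space, then $(\Delta^nS)_n$ has the Kolmogorov property.
\end{proposition}

\begin{proof}
Let $D=\prod_{n\ge1}\Delta^nS$. For $d\in D$, the product measure $d_1\otimes d_2\otimes\cdots$ lives on $\prod_{n\ge0}\Delta^nS=S\times D$, and it depends measurably on $d$. Put $T^i=D$ for all $i$, and let $f^i(d)$ be the image of this measure under $(s,d')\mapsto(s,(d')_{j\ne i})$. In this type space $h^i_n(d)=e^i_n(d_1,\dots,d_n)$, where $e^i_0$ is constant and
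\[
e^i_{n+1}(d_1,\dots,d_{n+1})=\big(\id_S\times(e^j_n)_{j\ne i}\big)_*(d_1\otimes\dots\otimes d_{n+1}).
\]
In particular,
\begin{equation}\label{ecoh}
q^i_n\big(e^i_{n+1}(d_1,\dots,d_{n+1})\big)=e^i_n(d_1,\dots,d_n).
\end{equation}

Choose an opponent $i'$ for each player $i$. Define measurable maps $r^i_n:\Theta^i_n\to\Delta^nS$, $n\ge1$, as follows. The map $r^i_1$ takes the marginal on $S$, and $r^i_{n+1}(\mu)$ is the law of $(s,\tau)\mapsto r_n^{i'}(\tau^{i'})$ under $\mu$. Then
\begin{equation}\label{decode}
r^i_n\big(e^i_n(d_1,\dots,d_n)\big)=d_n .
\end{equation}
This is clear for $n=1$. If it holds for $n$, then the left side for $n+1$ is the law of the last coordinate under $d_1\otimes\dots\otimes d_{n+1}$, which is $d_{n+1}$.

Now let the measures $\mu_n\in\Delta(S\times\Delta S\times\dots\times\Delta^nS)$ be consistent. Fix $i$ and put
\[
\theta_{n+1}=\big(\id_S\times(e^j_n)_{j\ne i}\big)_*\mu_n .
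\]
By \eqref{ecoh} this defines a hierarchy. It has a limit $\nu$ by Lemma \ref{local}. Let $\mu$ be the image of $\nu$ under
\[
(s,\tau)\mapsto\big(s,r_1^{i'}(\tau^{i'}_1),r_2^{i'}(\tau_2^{i'}),\dots\big).
\]
Since $\tau^{i'}$ is coherent, the first $n+1$ coordinates of this map are a measurable function of $(s,\tau_n)$. By \eqref{ecoh} and \eqref{decode}, that function is a left inverse of $\id_S\times(e^j_n)_{j\ne i}$. Hence $\mu$ has the marginals $\mu_n$.
\end{proof}

For the converse we work with arbitrary subsets of standard Borel spaces, each considered together with its ambient space. If $E\subseteq L$, then $\Delta E\subseteq\Delta L$ by \eqref{ident}. Write $E\le F$ if $E=\xi^{-1}(F)$ for a Borel map $\xi$ between the ambient spaces. This relation is transitive.

\begin{lemma}\label{reduce}
The following hold for subsets of standard Borel spaces.
\begin{itemize}
\item[(a)] For a Borel map $\xi$, the set $\xi^{-1}(F)$ is $P$-thick if and only if $F$ is $\xi_*P$-thick. Hence $\Delta(\xi^{-1}(F))=(\Delta\xi)^{-1}(\Delta F)$, and $E\le F$ implies $\Delta E\le\Delta F$.
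\item[(b)] If $E_k\le F$ for countably many $k$, then $\prod_kE_k\le\Delta F$. In particular $F\le\Delta F$.
\item[(c)] A sequence of nonempty sets $F_n\subseteq L_n$ has the Kolmogorov property if and only if the following holds. Whenever sets $E_n\le F_n$ in a standard Borel probability space have thick finite intersections, $\bigcap_nE_n$ is thick.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If a Borel set of positive $\xi_*P$-measure misses $F$, then its preimage misses $\xi^{-1}(F)$. Conversely, suppose a Borel set $B$ with $P(B)>0$ misses $\xi^{-1}(F)$. The analytic set $\xi(B)$ misses $F$ and has $\xi_*P$-measure at least $P(B)$. So it contains a Borel set of positive measure which misses $F$.

(b) Let $E_k=\xi_k^{-1}(F)$, and choose positive weights $w_k$ with sum one. The set $F$ is thick for $\sum_kw_k\delta_{\xi_k(x_k)}$ exactly when $x_k\in E_k$ for all $k$.

(c) By Kolmogorov's theorem and (a), the consistent sequences on the products $F_0\times\dots\times F_n$ correspond to the measures $Q$ on $\prod_nL_n$ for which all the sets $\prod_{k\le n}F_k\times\prod_{k>n}L_k$ are thick. Such a sequence extends to $\prod_nF_n$ exactly when $\prod_nF_n$ is $Q$-thick. Thus the Kolmogorov property is the stated condition for the coordinate maps of $\prod_nL_n$. The condition for general sets $E_n=\xi_n^{-1}(F_n)$ follows from this case by applying (a) to $\xi=(\xi_n)_n$.
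\end{proof}

\begin{proposition}\label{sufficient}
If $S$ is countably generated and $(\Delta^nS)_n$ has the Kolmogorov property, then $S$ is a Harsányi space.
\end{proposition}

\begin{proof}
By Lemma \ref{players} we may assume that $N$ is countable. Let $g:S\to C$ generate the $\sigma$-field of $S$. For every $Y$, the map $g\times\id_Y:S\times Y\to g(S)\times Y$ is onto and generates the $\sigma$-field of its domain. So it induces an isomorphism of the spaces of measures. Consequently neither the hypothesis nor condition (c) of Lemma \ref{local} changes when $S$ is replaced by $g(S)$, and we may assume $S\subseteq C$.

Now $\Theta^i_n(S)$ is a subset of the standard Borel space $\Theta^i_n(C)$. A whole standard Borel space is $\le$ every nonempty set, by a constant map. Starting from $\Theta^i_0\le S$, Lemma \ref{reduce}(a) and (b) give by induction
\[
\Theta^i_n(S)\le\Delta^{2n}S,\qquad S\times\Theta_n^{-i}(S)\le\Delta^{2n+1}S .
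\]

Let $\theta\in\Theta^i(S)$. As a hierarchy over $C$ it has a limit $P$ on $\Omega=C\times\Theta^{-i}(C)$. Put
\[
E_{2n}=\Omega,\qquad E_{2n+1}=(\id_C\times p_n^{-i})^{-1}\big(S\times\Theta_n^{-i}(S)\big).
\]
Then $E_m\le\Delta^mS$ for all $m$. The sets $E_{2n+1}$ decrease. They are $P$-thick by Lemma \ref{reduce}(a), because $\theta_{n+1}\in\Delta(S\times\Theta_n^{-i}(S))$. By Lemma \ref{reduce}(c), the set $\bigcap_mE_m=S\times\Theta^{-i}(S)$ is thick. The trace of $P$ on it is a limit of $\theta$ over $S$. Now apply Lemma \ref{local}.
\end{proof}

Part 3 depends on whether $\Delta$ preserves perfect spaces.

\begin{lemma}\label{delta}
Let $X$ be a perfect space. If $\lambda$ has a total extension, or if $X$ is countably generated, then $\Delta X$ is perfect.
\end{lemma}

\begin{proof}
Let $Q\in\Delta^2X$, and let $\psi:\Delta X\to\mathbb R$ be measurable. The function $\psi$ is measurable with respect to countably many evaluation maps. Hence $\psi=\psi'\circ\Delta g$ for a measurable $g:X\to C$ and a Borel function $\psi'$. If $X$ is countably generated, we choose $g$ so that it generates the $\sigma$-field.

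The barycenter $\int\mu\,dQ(\mu)$ is perfect. So it gives measure one to $g^{-1}(B)$ for some Borel set $B\subseteq g(X)$. Therefore $g_*\mu\in\Delta B$ for $Q$-almost all $\mu$.

We claim that every $\rho\in\Delta B$ equals $g_*\mu$ for some $\mu\in\Delta X$. Choose a Borel map $u:[0,1]\to B$ with $u_*\lambda=\rho$, and any map $v:B\to X$ with $g\circ v=\id_B$. If $\bar\lambda$ is a total extension of $\lambda$, take $\mu=(v\circ u)_*\bar\lambda$. If $g$ generates the $\sigma$-field, then $v$ is measurable, and we take $\mu=(v\circ u)_*\lambda$.

Thus the analytic set $\psi'(\Delta B)$ lies in the range of $\psi$, and $\psi$ belongs to it $Q$-almost surely.
\end{proof}

Fix $\lambda$-thick subsets $A_0\supseteq A_1\supseteq\cdots$ of $[0,1]$ with empty intersection. For instance, take the unions of the tails of a sequence of disjoint Bernstein sets.

\begin{proposition}\label{badlines}
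If $\lambda$ has no total extension, then some perfect parameter space is not a Harsányi space.
\end{proposition}

\begin{proof}
Under the hypothesis, every finite measure on all subsets of $[0,1]$ is carried by a countable set. Otherwise, after removing the point masses and normalizing, we would get a probability measure on all subsets which vanishes on points. Its image under its own continuous distribution function would be a total extension of $\lambda$.

Let $L=\NN\times[0,1]\times[0,1]$ with its Borel sets. Call the line $\{n\}\times\{x\}\times[0,1]$ \emph{bad} if $x\notin A_n$. Let $S$ have the same points as $L$. Its measurable sets are the sets which agree with a Borel set outside countably many bad lines.

\emph{The space $S$ is perfect.} Let $\mu\in\Delta S$, and let $\psi:S\to\mathbb R$ be measurable. Then $\psi$ is Borel outside a union $V$ of countably many bad lines. Every subset of $V$ is measurable, and $V$ is empty or has the cardinality of $[0,1]$. So the restriction of $\mu$ to $V$ is carried by a countable set $V_0\subseteq V$. Thus $\psi$ lies almost surely in $\psi(S\setminus V)\cup\psi(V_0)$, which is an analytic subset of its range.

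\emph{The sequence $(\Delta^nS)_n$ lacks the Kolmogorov property.} Let $b:\Delta S\to\Delta L$ be restriction to the Borel sets. Define Borel injections $\gamma_n:[0,1]\to\Delta L$ by $\gamma_n(x)=\delta_n\otimes\delta_x\otimes\lambda$.

If $x\notin A_n$, then $\gamma_n(x)$ is not in the range of $b$, since a preimage would give a total extension of $\lambda$ on a bad line. If $x\in A_n$, put
\[
\kappa_n(x)(E)=\lambda\{y:(n,x,y)\in E\}.
\]
A measurable set $E\subseteq S$ agrees with one Borel set on all the lines that are not bad. So $\kappa_n:A_n\to\Delta S$ is well defined and measurable, and $b\circ\kappa_n=\gamma_n$ on $A_n$.

For $n\ge1$ let $\iota_n:\Delta S\to\Delta^nS$ be the iterated Dirac embedding. The iterated barycenter $m_n:\Delta^nS\to\Delta S$ is a measurable left inverse of it. Fix $s_0\in S$, and let $\mu_n$ be the law of
\[
\big(s_0,\iota_1(\kappa_1(x)),\dots,\iota_n(\kappa_n(x))\big)
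\]
when $x$ is distributed according to the trace of $\lambda$ on $A_n$. These laws are consistent, because the inclusion $A_{n+1}\to A_n$ preserves the traces of $\lambda$.

For $n\ge1$ let $H_n$ be the set of $d\in\prod_k\Delta^kS$ for which some $x\in[0,1]$ satisfies $b(m_k(d_k))=\gamma_k(x)$ for $1\le k\le n$. Injective Borel images of $[0,1]$ are Borel, so $H_n$ is measurable. Any common extension of the $\mu_n$ would give every $H_n$ measure one. But for $d\in\bigcap_nH_n$ the point $x$ is determined by $d_1$, and it lies in every $A_n$. So $\bigcap_nH_n=\emptyset$, and there is no extension. By Proposition \ref{necessary}, $S$ is not a Harsányi space.
\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
Part 1 follows from Lemmas \ref{key}, \ref{local} and \ref{players}. Part 2 consists of Propositions \ref{necessary} and \ref{sufficient}.

For part 3, suppose that $\lambda$ has a total extension and that $S$ is perfect. By (P2), Lemma \ref{delta} and induction, all the spaces $\Theta^i_n$ and $\Theta_n^{-i}$ are perfect. Hence $\Pi^i_n=\Theta^i_n$ for all $i$ and $n$, and every hierarchy is a type by part 1. The converse is Proposition \ref{badlines}.
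\end{proof}

\begin{remark}
If $S$ is countably generated and $N$ is countable, then all the spaces $S\times\Theta_n^{-i}$ are countably generated. The last argument then needs no extension of $\lambda$. Together with Lemma \ref{players}, this shows in ZFC that countably generated perfect spaces are Harsányi spaces. So the set theory in part 3 comes entirely from spaces that are not countably generated.
\end{remark}

\section{Related papers}\label{sec:related}

We begin with \cite{P08}, whose main theorem contradicts ours.

\begin{example}\label{ex}
Let $S=\bigcup_n\{n\}\times A_n\subseteq\NN\times[0,1]$, with the sets $A_n$ of Section \ref{sec:proof}. The map $x\mapsto(n,x)$ shows that $A_n\le S$, and $S\le\Delta^nS$ by Lemma \ref{reduce}(b). By Lemma \ref{reduce}(c), $(\Delta^nS)_n$ lacks the Kolmogorov property. The proof of Proposition \ref{necessary} then produces a hierarchy without a limit. This hierarchy belongs to the space $\Theta^i$ of Definition \ref{def:hier}, so it refutes Theorem 14 and Lemma 15 of \cite{P08} as they are stated.
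\end{example}

One step that fails in \cite{P08} is the last lemma of its appendix. That lemma claims that restricting probability measures to a sub-$\sigma$-field is a closed map for the topologies of pointwise convergence. On the power set of $\NN$, consider the measures $\frac1n\delta_0+(1-\frac1n)\delta_n$ for $n\ge2$. They form a closed set, because a cluster point would vanish on all singletons. Their restrictions to the $\sigma$-field generated by $\{0\}$ do not form a closed set.

The existence of hierarchies that are not types is due to Heifetz and Samet \cite{HS99}, and Example \ref{ex} is a variant of their result. The idea of encoding a consistent sequence without an extension in beliefs of increasing order is theirs. The underlying use of decreasing thick sets goes back to Andersen and Jessen \cite{AJ}. Proposition \ref{necessary} encodes every consistent sequence on $\prod_n\Delta^nS$, for every $S$. Proposition \ref{sufficient} shows that for countably generated $S$ there is no other obstruction.

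Heifetz and Samet also extract the types from the hierarchies by a transfinite process, and Fukuda \cite{Fuk} describes the types through a transfinite strengthening of coherence. Theorem \ref{main} addresses a different question, namely when ordinary coherence is already enough.

The closest predecessor of part 1 is Pintér \cite{P05}. There the parameter space is only measurable, but the spaces of beliefs are topologized and the marginals on them are required to be compact regular. The idea of leaving the marginal on $S$ unrestricted comes from that paper. Compact regular measures are perfect, and part 1 shows that perfectness alone suffices. The topological constructions \cite{MZ,BD,Hei,MSZ} also yield topological conclusions, about which we claim nothing.

Among our tools, (P2) and (P3) are classical, as is the conditionally independent product used in Appendix \ref{appA}. These are results about products; for general inverse systems of perfect measures see Musiał \cite{Mus}. Perfect measurable spaces are studied by Koumoullis and Prikry \cite{KP}. The recursion in Appendix \ref{appB} is of Bernstein's kind, and it relies on a theorem of Mycielski \cite{Myc}.

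\section{Conclusion}\label{sec:concl}

Over an arbitrary measurable parameter space, types can replace hierarchies if the beliefs about beliefs are perfect at all depths. If all beliefs are admitted, the answer depends on the parameter space. For countably generated $S$ it is decided by the Kolmogorov property of $(\Delta^nS)_n$. For the class of all perfect spaces it is decided by the existence of a total extension of Lebesgue measure.

For an individual space $S$ that is not countably generated, we have shown only that the Kolmogorov property is necessary. We do not have an exact criterion in that case.

\appendix

\section{The proof of Lemma \ref{key}}\label{appA}

We first show that a joint law of standard Borel images can be lifted to the original spaces, measurably in all the data.

\begin{lemma}\label{amalgam}
For $n\in\NN$ let $\varphi_n:Y_n\to L_n$ be a measurable map into a standard Borel space. Let $Z$ be the set of those $z=(P,\nu_0,\nu_1,\dots)\in\Delta(\prod_nL_n)\times\prod_n\Delta Y_n$ for which
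\begin{itemize}
\item the marginal of $P$ on $L_n$ is $(\varphi_n)_*\nu_n$ for every $n$, and
\item $\nu_n$ is perfect for every $n\ge1$.
\end{itemize}
Then there is a measurable map $\Lambda:Z\to\Delta(\prod_nY_n)$ such that $(\prod_n\varphi_n)_*\Lambda(z)=P$ and the marginal of $\Lambda(z)$ on $Y=\prod_{n\ge1}Y_n$ is perfect.
\end{lemma}

\begin{proof}
For each $n$ fix a refining sequence of finite Borel partitions which generates the $\sigma$-field of $L_n$. Let $D_{n,k}(x)$ be the cell of the $k$th partition that contains $x$. For $\nu\in\Delta Y_n$ and measurable $E\subseteq Y_n$ put
\[
c_n(\nu,E,x)=\limsup_k\frac{\nu\big(E\cap\varphi_n^{-1}(D_{n,k}(x))\big)}{\nu\big(\varphi_n^{-1}(D_{n,k}(x))\big)},
\]
with $0/0=0$. This function is jointly measurable in $(\nu,x)$. By martingale convergence it is a version of the conditional probability $\nu(E\mid\varphi_n=x)$.

Fix $z\in Z$, and define
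\begin{equation}\label{rect}
\rho\Big(E_0\times\dots\times E_m\times\prod_{n>m}Y_n\Big)=\int\prod_{n\le m}c_n(\nu_n,E_n,x_n)\,dP(x).
\end{equation}
Since $P$ has the marginals $(\varphi_n)_*\nu_n$, we have $c_n(\nu_n,Y_n,x_n)=1$ for $P$-almost all $x$. For the same reason $c_n(\nu_n,\cdot,x_n)$ is $P$-almost surely additive on any given pair of disjoint sets. So $\rho$ is well defined and additive in each $E_n$. It therefore extends to a finitely additive probability on the field generated by the rectangles. Its one-dimensional marginals are the $\nu_n$.

By (P2), the marginal of $\rho$ on $Y$ extends to a perfect measure $\rho'$. For measurable $A\subseteq Y_0$, the set function $\rho(A\times\cdot)$ is bounded by $\rho'$ on the field generated by the rectangles of $Y$. So it is $\sigma$-additive there, and it extends uniquely to a measure $\rho_A$ on $Y$. By uniqueness, $\rho_A$ is additive in $A$. Hence $A\times B\mapsto\rho_A(B)$ defines a finitely additive probability on the field generated by the rectangles of $Y_0\times Y$, with marginals $\nu_0$ and $\rho'$. By (P3) it extends to a probability measure $\Lambda(z)$.

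If $E_n=\varphi_n^{-1}(B_n)$, then $c_n(\nu_n,E_n,x_n)=1_{B_n}(x_n)$ almost surely. So \eqref{rect} gives $(\prod_n\varphi_n)_*\Lambda(z)=P$. The integrand in \eqref{rect} is jointly measurable in $(z,x)$, so the integral is measurable in $z$. By the monotone class theorem, $\Lambda$ is measurable.
\end{proof}

\begin{proof}[The proof of Lemma \ref{key}]
Fix a measurable map $g:S\to C$, and let $G^i_n:\Theta^i_n(S)\to\Theta^i_n(C)$ be induced by $(g,N)$. By Lemma \ref{visible} it suffices to find, for each $\theta\in\Pi^i$, a perfect type with the same image under $G^i$.

For any sequence $a\in\prod_n\Pi^i_n$, coherent or not, write $G^i(a)=(G^i_n(a_n))_n$. Put
\[
U^i=\Big\{a\in\prod_n\Pi^i_n:\ G^i(a)\in\Theta^i(C)\Big\}.
\]
Since $N$ is countable, $\Theta^i(C)$ is a Borel subset of $\prod_n\Theta^i_n(C)$. So $U^i$ is a measurable subset of $\prod_n\Pi^i_n$. It contains $\Pi^i$.

We define the belief of $a\in U^i$ by means of Lemma \ref{amalgam}, ignoring the singleton factors of order zero. Take $Y_0=S$ and $\varphi_0=g$. For $n\ge1$ take $Y_n=\Pi_n^{-i}$, and let $\varphi_n$ be the restriction of $G_n^{-i}$ to it. The measures are as follows.
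\begin{itemize}
\item $P_a$ is the limit of the hierarchy $G^i(a)$ over $C$, regarded as a measure on $C\times\prod_{n\ge1}\Theta_n^{-i}(C)$.
\item $\nu_0$ is the marginal of $a_1$ on $S$.
\item For $n\ge1$, $\nu_n$ is the marginal of $a_{n+1}$ on $\Pi_n^{-i}$. It is perfect because $a_{n+1}\in\Pi^i_{n+1}$.
\end{itemize}
The marginal of $P_a$ on $C\times\Theta_n^{-i}(C)$ is $G^i_{n+1}(a_{n+1})=(g\times G_n^{-i})_*a_{n+1}$. So these measures form a point of $Z$, and this point depends measurably on $a$.

Lemma \ref{amalgam} gives a measure on $S\times\prod_{j\ne i}\prod_n\Pi^j_n$ whose image under $g\times G^{-i}$ is $P_a$. Since $P_a$ is carried by the Borel set $C\times\Theta^{-i}(C)$, this measure is carried by the measurable set $S\times U^{-i}$. Let $f^i(a)$ be its restriction to that set. By (P1), $(U^i,f^i)_i$ is a perfect type space over $S$, and
\begin{equation}\label{push}
(g\times G^{-i})_*f^i(a)=P_a .
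\end{equation}

Let $h^i$ be the hierarchy maps of this type space. We claim that $G^i_n(h^i_n(a))=G^i_n(a_n)$ for all $i$, $n$ and $a\in U^i$. This is trivial for $n=0$. If it holds for $n$, then by \eqref{push}
\begin{align*}
G^i_{n+1}(h^i_{n+1}(a))&=\big(g\times(G_n^{-i}\circ h_n^{-i})\big)_*f^i(a)\\
&=(\id_C\times p_n^{-i})_*(g\times G^{-i})_*f^i(a)\\
&=(\id_C\times p_n^{-i})_*P_a=G^i_{n+1}(a_{n+1}).
\end{align*}
In particular, for $\theta\in\Pi^i\subseteq U^i$ the perfect type $h^i(\theta)$ satisfies $G^i(h^i(\theta))=G^i(\theta)$.
\end{proof}

\section{The proof of Theorem \ref{sharp}}\label{appB}

All uncountable standard Borel spaces are isomorphic, so we may construct the sets in $W=[0,1]^\NN$ or in $\NN\times W$. Write the points of $W$ as $(u,x)$, with $u\in[0,1]$ and $x\in W$, and let $\pi(u,x)=x$ be the shift. A \emph{fibre} is a set $\pi^{-1}\{x\}$. An \emph{atom} of a measure means a point of positive mass. The cardinality of the continuum is $\mathfrak c$.

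We use the following form of Mycielski's theorem \cite{Myc}. If $P$ is an atomless probability measure on a standard Borel space and $Z$ is a $P\otimes P$-null relation, then there is a set of $\mathfrak c$ points no two distinct members of which are related by $Z$.

\begin{lemma}\label{recursion}
There are sets $R_m\subseteq W$, $m\in\NN$, with the following properties.
\begin{itemize}
\item[(a)] The sets $B_m=\pi(R_m)$ are pairwise disjoint, and $R=\bigcup_mR_m$ meets every fibre in a countable set.
\item[(b)] Let $(\Omega,P)$ be a standard Borel probability space, and let $\eta_k:\Omega\to W$, $k\in\NN$, be Borel. Let $\Omega_k$ be the set of $\omega$ for which $\pi(\eta_k(\omega))$ is an atom of the law of $\pi\circ\eta_k$. Then for every $m$ the set
\[
\{\omega:\ \text{for every }k,\ \omega\in\Omega_k\text{ or }\eta_k(\omega)\in R_m\}
\]
is thick.
\end{itemize}
\end{lemma}

\begin{proof}
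By Lemma \ref{reduce}(a), it suffices to obtain (b) for $\Omega=W^\NN$ and its coordinate maps. For $P\in\Delta\Omega$, define the countable sets
\[
J_P(\omega)=\{\pi(\omega_k):k\in\NN,\ \omega\notin\Omega_k\}.
\]
A given point of $W$ belongs to $J_P(\omega)$ with probability zero. By Fubini's theorem, the Borel relation $J_P(\omega)\cap J_P(\omega')\ne\emptyset$ is $P\otimes P$-null.

Let $D\subseteq\Omega$ be Borel with $P(D)>0$, and let $V\subseteq W$ with $\#V<\mathfrak c$. We claim that $J_P(\omega)\cap V=\emptyset$ for some $\omega\in D$. If $D$ contains an atom $\omega$ of $P$, then $J_P(\omega)=\emptyset$. Otherwise Mycielski's theorem, applied to $P(\cdot\mid D)$, gives $\mathfrak c$ points of $D$ with pairwise disjoint sets $J_P(\omega)$. Fewer than $\mathfrak c$ of these sets meet $V$. This proves the claim.

Enumerate all triples $(m,P,D)$, with $D$ Borel and $P(D)>0$, as $(m_\alpha,P_\alpha,D_\alpha)_{\alpha<\mathfrak c}$. By the claim we can choose $\omega^\alpha\in D_\alpha$ recursively so that the sets $J_{P_\alpha}(\omega^\alpha)$ are pairwise disjoint. At stage $\alpha$, put into $R_{m_\alpha}$ all coordinates $\omega^\alpha_k$ for which $\omega^\alpha\notin\Omega_k$, where $\Omega_k$ refers to $P_\alpha$.

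Each fibre receives points at no more than one stage, which gives (a). The set in (b) meets every Borel set of positive measure by construction.
\end{proof}

Taking $\Omega=W$ and $\eta_k(x)=(0,x)$ shows that each $B_m$ is thick for every atomless measure on $W$. Taking $\eta_k=\id_W$ shows that $R$ is thick for every measure whose image under $\pi$ is atomless.

For nonempty $E\subseteq W$ put
\[
E^+=\pi^{-1}(E)\cup R .
\]
This set contains the fibre over $x$ if $x\in E$, and it meets that fibre in a countable set otherwise. So the map $x\mapsto\lambda\otimes\delta_x$ shows that
\begin{equation}\label{plus}
E\le\Delta(E^+).
\end{equation}
The operation $E\mapsto E^+$ will postpone a failure of the Kolmogorov property by one application of $\Delta$.

Let $\mathcal F_m$ consist of all the sets $E^+$ and all the sets $F$ with $B_m\subseteq F\subseteq W$. For a family $\mathcal F$ of subsets of $W$, let $\Gamma(\mathcal F)$ be the class of all sets $\bigcap_{k\in\NN}\xi_k^{-1}(F_k)$, where $F_k\in\mathcal F$ and the $\xi_k$ are Borel maps from a common standard Borel space to $W$. This class is closed under Borel preimages and countable intersections.

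\begin{lemma}\label{joint}
Let $m\in\NN$.
\begin{itemize}
\item[(a)] If $F_k\in\mathcal F_m$ and the maps $\xi_k:\Omega\to W$ are Borel, then
\[
\Delta\Big(\bigcap_k\xi_k^{-1}(F_k)\Big)=\bigcap_k(\Delta\xi_k)^{-1}(\Delta F_k).
\]
\item[(b)] Every sequence of nonempty sets in $\Gamma(\mathcal F_m)$ has the Kolmogorov property.
\item[(c)] If $B_m\subseteq F\subseteq W$, then $\Delta F\in\Gamma(\{F\})$. If $\emptyset\ne E\subseteq W$, then $\Delta(E^+)\in\Gamma(\{E^+,E\})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{reduce}(a), we must show that if every $\xi_k^{-1}(F_k)$ is $P$-thick, then so is the intersection of these sets. Put $\eta_k=(0,\xi_k)$ if $F_k\supseteq B_m$, and $\eta_k=\xi_k$ otherwise. In both cases $\eta_k(\omega)\in R_m$ implies $\xi_k(\omega)\in F_k$.

Let $\Omega_k$ be as in Lemma \ref{recursion}. In the first case, $\xi_k$ takes countably many values on $\Omega_k$. In the second, its values on $\Omega_k$ lie in countably many fibres, and $F_k$ meets each fibre in a Borel set. So in both cases $\Omega_k\setminus\xi_k^{-1}(F_k)$ is Borel. It is null, since $\xi_k^{-1}(F_k)$ is thick. Removing these null sets from the thick set of Lemma \ref{recursion}(b) leaves a thick subset of $\bigcap_k\xi_k^{-1}(F_k)$.

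(b) If a set $\bigcap_k\xi_k^{-1}(F_k)$ is thick, then so is each $\xi_k^{-1}(F_k)$. Hence, by (a), a countable intersection of thick members of $\Gamma(\mathcal F_m)$ is thick. Since the class is closed under Borel preimages, Lemma \ref{reduce}(c) applies.

(c) Let $\mu\in\Delta W$, and let $\mu^c$ be its atomless part. If $F\supseteq B_m$, then $F$ is thick for $\mu^c$. So $\mu\in\Delta F$ if and only if all atoms of $\mu$ lie in $F$.

Next, $\mu\in\Delta(E^+)$ if and only if all atoms of $\mu$ lie in $E^+$ and all atoms of $\pi_*\mu^c$ lie in $E$. The first condition is clearly necessary. The second is necessary because $E^+$ is countable on the fibre over any $x\notin E$. For sufficiency, split $\mu$ into its atomic part, the part of $\mu^c$ on the fibres over the atoms of $\pi_*\mu^c$, and the remainder. The first two parts are carried by Borel subsets of $E^+$. The remainder has an atomless image under $\pi$, so $R\subseteq E^+$ is thick for it.

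It remains to enumerate the atoms in a Borel way. The functions
\[
(\mu,x)\mapsto\mu\{x\},\qquad(\mu,x)\mapsto\pi_*\mu^c\{x\}=\mu\{y:\pi(y)=x,\ \mu\{y\}=0\}
\]
are Borel. For each of them, the set where it is positive has countable sections over $\mu$. By the Lusin--Novikov theorem \cite[18.10]{Kec}, this set is a countable union of graphs of Borel functions with Borel domains. Extend each of these functions to $\Delta W$ by a constant value in the relevant set $F$, $E^+$ or $E$. The two criteria above then take the required form.
\end{proof}

\begin{proof}[The proof of Theorem \ref{sharp}]
1. Put $K_n=\bigcup_{m\ge n}B_m$. These sets decrease, have empty intersection, and are thick for the product Lebesgue measure on $W$. Let $K_n^{0}=K_n$ and $K_n^{j+1}=(K_n^{j})^+$. Given $k\in\NN\cup\{\infty\}$, put $d(n)=\min(n,k)$ and
\[
S=\bigcup_n\{n\}\times K_n^{d(n)}\subseteq\NN\times W .
\]
By \eqref{plus} and Lemma \ref{reduce}(a),
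\[
K_n\le\Delta^{d(n)}\big(K_n^{d(n)}\big)\le\Delta^{d(n)}S .
\]
By Lemma \ref{reduce}(b), it follows that $K_n\le\Delta^nS$ for all $n$, and that $K_n\le\Delta^lS$ for all $n$ when $l\ge k$. By Lemma \ref{reduce}(c), the Kolmogorov property fails for $(\Delta^nS)_n$, and for the constant sequence $(\Delta^lS,\Delta^lS,\dots)$ when $l\ge k$. In particular $S$ is not a Harsányi space, by Proposition \ref{necessary}.

For the remaining values of $l$, put
\[
\mathcal G_l=\{K_n^{j}:n,j\in\NN,\ j\ge d(n)-l\}.
\]
If $l<k$, then $\mathcal G_l\subseteq\mathcal F_l$. Indeed, the members with $j\ge1$ have the form $E^+$. A member with $j=0$ has $d(n)\le l<k$, so $n\le l$ and $K_n\supseteq B_l$.

We show by induction that $\Delta^lS\in\Gamma(\mathcal G_l)$ for $l<k$. For $l=0$, define $\xi_n(n,x)=x$, and for $n'\ne n$ let $\xi_n(n',x)$ be a fixed point of $K_n^{d(n)}$. Then $S=\bigcap_n\xi_n^{-1}(K_n^{d(n)})$. For the inductive step, Lemma \ref{joint}(c) gives $\Delta F\in\Gamma(\mathcal G_{l+1})$ for every $F\in\mathcal G_l$. Since $\mathcal G_l\subseteq\mathcal F_l$, Lemma \ref{joint}(a) then shows that $\Delta$ maps $\Gamma(\mathcal G_l)$ into $\Gamma(\mathcal G_{l+1})$.

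So $\Delta^lS\in\Gamma(\mathcal F_l)$ for $l<k$, and the constant sequence has the Kolmogorov property by Lemma \ref{joint}(b).

2. Let $B_m\subseteq S\subseteq W$, where $m\in\{0,1\}$. By Lemma \ref{joint}(a) and (c) and induction, $\Delta^nS\in\Gamma(\{S\})\subseteq\Gamma(\mathcal F_m)$ for all $n$. By Lemma \ref{joint}(b) and Proposition \ref{sufficient}, $S$ is a Harsányi space.

After transfer to $[0,1]$, the disjoint sets $B_0$ and $B_1$ are both $\lambda$-thick. So $B_0$ has outer measure one and inner measure zero. It is not Lebesgue measurable, and the inclusion $B_0\to\mathbb R$ shows that the trace of $\lambda$ on it is not perfect.

3. By part 1 there is a nonempty set $E\subseteq W$ which is not a Harsányi space. By part 2, $S_0=E\cup B_0$ and $S_1=E\cup B_1$ are Harsányi spaces. Their intersection is $E$, so the diagonal map gives $E\le S_0\times S_1$. Hence $\Delta^nE\le\Delta^n(S_0\times S_1)$ for all $n$. If $S_0\times S_1$ were a Harsányi space, then part 2 of Theorem \ref{main} and Lemma \ref{reduce}(c) would make $E$ a Harsányi space, a contradiction.
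\end{proof}

\end{document}
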